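\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\pv}{\operatorname{pv}\!\!\int}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{An escape velocity for the invariant extended Kalman filter on a car with GPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant extended Kalman filter (IEKF) is a locally stable observer for a moving planar car with odometry and GPS. We ask how fast it moves its estimate when the position error is large, and whether the car can outrun it. We assume exact odometry, periodic fixes, and a constant tuning with a positive diagonal process matrix and an isotropic measurement matrix. For straight motion at constant speed, with isotropic Gaussian GPS noise of any positive variance, we determine a critical speed $v_c\in(0,\infty]$. Below $v_c$ the position error almost surely returns infinitely often to a bounded set. Above $v_c$ it almost surely grows like $t^{1+o(1)}$, from \emph{every} initial estimate. For the tuning used by Barrau and Bonnabel, $v_c$ lies between $0.60$ and $0.65$ m/s. On the same straight trajectories without noise, the filter locks onto wrong positions from open sets of initial estimates. In contrast, the conventional EKF with the same tuning has a bounded mean square position error at every speed.
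\end{abstract}

\section{Introduction}

A local stability theorem says nothing about what a filter does after a gross outlier or a wrong initialization. For the extended Kalman filter (EKF), the usual explanation of failure in those situations is that a wrong estimate produces a wrong gain. The classical stochastic guarantees accordingly require small errors and small noise \cite{reif}. The invariant EKF (IEKF) \cite{bonnabel} can remove this feedback. Barrau and Bonnabel \cite{BB} showed that its error is autonomous for a large class of systems on Lie groups, and deduced local stability under the hypotheses of the linear theory. Their first example is a planar car with odometry and GPS. With an isotropic measurement tuning, its gains do not depend on the estimate at all. In their simulations, which start from the correct position, the IEKF does at least as well as the EKF.

The closest result on large errors is the case study \cite{case}, which proves almost global convergence of the IEKF for this car in a degenerate setting, with zero process covariance and known initial position. Later simulations also report convergence from large attitude errors, see e.g.\ \cite{vio}. Other work changes the observer, either by iterating the update \cite{santana,itereqf} or by using synchronous designs that lend themselves to a global analysis \cite{sync}. We know of no analysis of the unmodified filter, with a nondegenerate tuning, at large \emph{position} errors.

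The present paper asks how fast the IEKF can pursue a car it has lost. The question arises because the correction is passed through the exponential map of $SE(2)$, which bends it into a circular arc. A large innovation typically winds this arc many times around its circle, so that the estimate hardly moves. The filter then has a finite pursuit speed, and we determine when the car escapes.

In Section \ref{sec:model} we write the exact error equation, and check that the EKF has no such limitation. In Section \ref{sec:far} we obtain the law of motion of a large error along a general trajectory. In Section \ref{sec:line} we specialize to straight motion, where we find false locks and the critical speed. Section \ref{sec:num} treats the tuning of \cite{BB}. The longer proofs are in the appendices.

We borrow several methods. Adding a little noise to make a strongly chaotic map tractable is the approach of \cite{BXY}. We use perturbed test functions \cite{kushner} and supermartingale criteria for recurrence \cite{lamperti}. Reading a radial growth rate from an angular process goes back to \cite{khas}, and solving angular equations by continued fractions is standard for Fokker--Planck equations \cite{risken}.

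For the model and tunings of Section \ref{sec:eqs}, the contributions are the following.
\begin{itemize}
\item With Gaussian GPS noise, the IEKF needs at least of order $D$ fixes to recover from an error of size $D$, whenever its Riccati matrix is bounded and its heading gain stays away from zero (Theorem \ref{thm:slow}). The EKF brings the error back to a bounded size in $O(\log D)$ fixes.
\item In uniform straight motion without noise, the IEKF is never almost globally convergent (Theorem \ref{thm:lock}).
\item In uniform straight motion with Gaussian GPS noise, there is a sharp critical speed for almost sure divergence (Theorem \ref{thm:main}). It does not depend on the noise variance, and it is finite at least when the along-track gain is at most $0.1$. We do not settle the behavior exactly at the critical speed.
\end{itemize}

\section{The IEKF far from the true state}\label{sec:model}

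\subsection{An introductory example}

Take the tuning and the speed of the car simulation in \cite{BB}, let the car drive straight, and let the gains settle. A lateral innovation of $y$ meters then calls for a rotation of $ky$ radians and a lateral shift of $by$ meters, with $k\approx0.0161$ and $b\approx0.153$ (see Section \ref{sec:num}). The exponential map performs the two motions simultaneously. The estimate thus travels a length $b|y|$ along a circle of radius $b/k$, and ends at most $2b/k\approx19$ m from where it started, however large $y$ is. For $y=2\pi/k\approx391$ m it makes exactly one turn, and the measurement has no effect.

\subsection{Considered model and IEKF equations}\label{sec:eqs}

We identify the plane with $\CC$. The heading $\theta_t$ and the position $x_t$ obey
\[
\frac{d}{dt}\theta_t=\omega_t,\qquad \frac{d}{dt}x_t=v_te^{i\theta_t},\qquad Y_n=x_{t_n}+V_n,\qquad t_n=nT,\quad n\ge0 .
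\]
The inputs $\omega_t,v_t$ are deterministic, bounded and known. The noises $V_n$ are independent with law $\mathcal N(0,\sigma^2I_2)$. The case $\sigma=0$ is the setting of \cite{BB}.

The design parameters are $Q=\mathrm{diag}(q_\theta,q_l,q_{tr})\succ0$, the measurement matrix $rI_2$ with $r>0$, and $P_0\succeq0$. The choice $r=\sigma^2$ is allowed but not required. The gains of the left-invariant EKF of \cite[Section 4]{BB} are given by
\begin{gather*}
\frac{d}{dt}P_t=A_tP_t+P_tA_t^T+Q,\qquad
A_t=\begin{pmatrix}0&0&0\\0&0&\omega_t\\v_t&-\omega_t&0\end{pmatrix},\qquad H=(0_{2,1},I_2),\\
S_n=HP_{t_n}H^T+rI_2,\qquad
L_n=P_{t_n}H^TS_n^{-1}=\begin{pmatrix}\kappa_n^T\\K_n\end{pmatrix},\qquad
P_{t_n}^+=(I-L_nH)P_{t_n}.
\end{gather*}
They are deterministic. The position gain $K_n=I_2-rS_n^{-1}$ is symmetric with eigenvalues in $[0,1)$, and acts on $\CC$ as a real-linear map.

The initial estimate is deterministic, and between fixes the estimate follows the model. The update multiplies it on the right by $\exp(L_nz_n)\in SE(2)$, where $z_n=e^{-i\hat\theta_{t_n}}(Y_n-\hat x_{t_n})$. In coordinates,
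\begin{equation}\label{eq:update}
s_n=\kappa_n^Tz_n,\qquad \hat\theta_{t_n}^+=\hat\theta_{t_n}+s_n,\qquad
\hat x_{t_n}^+=\hat x_{t_n}+J(s_n)\,e^{i\hat\theta_{t_n}}K_nz_n,
\end{equation}
where
\[
J(s)=\frac{e^{is}-1}{is}=\int_0^1e^{ist}dt .
\]
Note that $|J|\le1$ and $|J(s)|+|J'(s)|\le C/(1+|s|)$. Throughout, $C$ and $c$ denote positive constants that depend neither on time nor on the initial estimate, and $\asymp$ denotes equality up to such factors.

Let $Z_n=x_{t_n}-\hat x_{t_n}$ be the position error just before the $n$th update, and let $\Delta_n=x_{t_{n+1}}-x_{t_n}$. Then
\begin{equation}\label{eq:error}
Z_{n+1}=Z_n-J(s_n)\,e^{i\hat\theta_{t_n}}K_ne^{-i\hat\theta_{t_n}}(Z_n+V_n)
+\Delta_n\bigl(1-e^{i(\hat\theta^+_{t_n}-\theta_{t_n})}\bigr).
\end{equation}

\subsection{Comparison with the EKF}

The next elementary statement shows that the factor $J$ is responsible for the slow recovery and the divergence found below.

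\begin{prop}\label{prop:ekf}
Consider either the conventional EKF of \cite[Section 4]{BB} with the above tuning, or the filter \eqref{eq:update} with $J$ replaced by $1$. Let $q=\min(q_l,q_{tr})$ and $\varrho=r/(r+qT)$. For all bounded inputs and all $n\ge1$,
\[
(\EE|Z_n|^2)^{1/2}\le\varrho^{\,n-1}|Z_0|+C .
\]
\end{prop}

\begin{proof}
For both filters, the linearized flow acts isometrically on pure position errors. The position part of the process covariance therefore gives $HP_{t_n}H^T\succeq qTI_2$ for $n\ge1$, whatever the estimate. The position update adds $\tilde K_n(Z_n+V_n)$ to $\hat x_{t_n}$, where $\tilde K_n$ is symmetric and $(1-\varrho)I_2\preceq\tilde K_n\preceq I_2$. Hence $|Z_{n+1}|\le\varrho|Z_n|+|V_n|+2|\Delta_n|$. For $n=0$ the same holds with $1$ in place of $\varrho$. Minkowski's inequality concludes.
\end{proof}

The second filter still multiplies the estimate on the right by a function of $L_nz_n$. It thus keeps the autonomous error equation and the linearization of the IEKF. The proposition asserts boundedness only, not convergence.

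\section{Motion of a large error along a general trajectory}\label{sec:far}

\subsection{Multiplicative form of the error equation}

\begin{defn}
The gains are \emph{nondegenerate} if $P_{t_n}$ is bounded and $k_n:=|\kappa_n|$ is bounded below by a positive constant for all $n$ from some $n_0$ on.
\end{defn}

This holds for constant inputs with $\Delta_0\ne0$, that is, on lines and on circles such as the one simulated in \cite{BB}. Indeed $|He^{AT}(1,0,0)^T|=|\Delta_0|$, so the pair $(e^{AT},H)$ is observable. For an observable time-invariant pair with positive definite noise matrices, $P_{t_n}$ converges exponentially fast from any $P_0\succeq0$, and the limiting closed-loop matrix has its spectrum in the open unit disc \cite{AM}. The $(1,1)$ entry of the limiting Riccati equation reads $\kappa^TS\kappa=q_\theta T$, so $\kappa\neq0$.

Assume nondegenerate gains. Then $\bar a:=\sup_n\|K_n\|<1$, and \eqref{eq:error} gives
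\begin{equation}\label{eq:crude}
(1-\bar a)|Z_n|-C(1+|V_n|)\le|Z_{n+1}|\le2|Z_n|+C(1+|V_n|).
\end{equation}
Let $\EE_n$ and $\PP_n$ denote conditioning on $\FF_n=\sigma(V_0,\dots,V_{n-1})$. By \eqref{eq:crude}, the ratio $(1+|Z_{n+1}|)/(1+|Z_n|)$ and its inverse are at most $C(1+|V_n|)$. Thus, for fixed $j\geq0$ and $p\in\RR$,
\begin{equation}\label{eq:compare}
\EE_n(1+|Z_{n+j}|)^p\asymp(1+|Z_n|)^p .
\end{equation}

For $n\ge n_0$, write $\kappa_n=ik_ne^{i\gamma_n}$ and define $a_n\in\CC$ by $K_ne^{i\gamma_n}=a_ne^{i\gamma_n}$, so that $|a_n|\le\bar a$. The real-linear map $z\mapsto K_nz-a_nz$ vanishes where $\kappa_n^Tz=0$. It is therefore a bounded complex multiple of $\kappa_n^Tz$. Put
\[
\vartheta_n=\hat\theta_{t_n}+\gamma_n,\qquad f_n(s)=1-a_nJ(s).
\]
Since $sJ(s)=-i(e^{is}-1)$, equations \eqref{eq:update} and \eqref{eq:error} become
\begin{equation}\label{eq:chain}
\begin{aligned}
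s_n&=k_n\im\bigl(e^{-i\vartheta_n}(Z_n+V_n)\bigr),\qquad \vartheta_{n+1}=\vartheta_n+s_n+\delta_n,\\
Z_{n+1}&=f_n(s_n)Z_n+\Delta_n-a_nJ(s_n)V_n+c_ne^{i\vartheta_n}+c_n'e^{i\vartheta_{n+1}},
\end{aligned}
\end{equation}
where $\delta_n\in\RR$ and $c_n,c_n'\in\CC$ are deterministic, and $c_n,c_n'$ are bounded. No approximation has been made.

\subsection{The averaged equation}

When $|Z_n|$ is large, one expects the heading to be scrambled at each update. The angle $s_n$ should then have a density close to $1/(\pi k_n|Z_n|)$ near the origin. Most updates leave the error almost unchanged, while the rare ones with $s_n$ of order one multiply it by $f_n(s_n)$. This suggests the operator
\begin{equation}\label{eq:L}
\LL_nF(Z)=dF_Z(\Delta_n)+\frac1{\pi k_n|Z|}\pv\bigl[F(f_n(s)Z)-F(Z)\bigr]ds,
\end{equation}
where $\pv$ is the limit of $\int_{-M}^M$ as $M\to\infty$, and $\LL_nF(0):=0$.

A \emph{test function of degree} $p\in[-1,1]$ is a smooth $F:\CC\to(0,\infty)$ such that $F(\lambda Z)=\lambda^pF(Z)$ for $\lambda\ge1$ and $|Z|\ge1$. For such $F$, Taylor's formula and $\pv J=\pi$ show that \eqref{eq:L} is well defined and that $|\LL_nF(Z)|\le C(1+|Z|)^{p-1}$.

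\begin{thm}\label{thm:far}
Assume $\sigma>0$ and nondegenerate gains. Let $F$ be a test function of degree $p$, and let $U_n=\EE_nF(Z_{n+3})$. Then $U_n\asymp(1+|Z_n|)^p$, and
\begin{equation}\label{eq:far}
\EE_nU_{n+1}-U_n=\EE_n\bigl[\LL_{n+3}F(Z_{n+3})\bigr]+o(|Z_n|^{p-1})
\end{equation}
as $|Z_n|\to\infty$, uniformly in $n\ge n_0$, $\arg Z_n$ and $\vartheta_n$. In particular, for $n\ge n_0$,
\begin{equation}\label{eq:driftbound}
|\EE_nU_{n+1}-U_n|\le C(1+|Z_n|)^{p-1}.
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:far}. A first consequence is a limit on the speed of recovery.

\begin{thm}\label{thm:slow}
Assume $\sigma>0$ and nondegenerate gains. For all $M\ge1$, $n\ge0$ and $Z_0\neq0$,
\[
\PP\Bigl(\min_{m\le n}|Z_m|\le M\Bigr)\le C\sqrt{\frac{M+n}{|Z_0|}} .
\]
\end{thm}

\begin{proof}
We may assume $D:=|Z_0|\ge M+n$. Let $\lambda=\sqrt{(M+n)D}\ge M$. By \eqref{eq:compare} with $p=-1$ and Markov's inequality, $\min_{m\le n_0}|Z_m|\le\lambda$ has probability at most $C\lambda/D$. Let $\tau$ be the first $m\ge n_0$ with $|Z_m|\le\lambda$, and take a test function of degree $-1$. For $n\ge n_0$, \eqref{eq:driftbound} gives
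\[
\frac c\lambda\,\PP(\tau\le n)\le\EE\,U_{\tau\wedge n}\le\frac CD+\frac{Cn}{\lambda^2}.
\]
Both $\lambda/D$ and $n/\lambda$ are at most $\sqrt{(M+n)/D}$.
\end{proof}

\section{The car on a straight line}\label{sec:line}

In this section $\theta_t=0$, $\omega_t=0$ and $v_t=v>0$. We write $\ell=vT$.

\subsection{Steady-state gains}

The along-track coordinate decouples in the limiting Riccati equation, so that
\[
L_n\to L=\begin{pmatrix}0&k\\a&0\\0&b\end{pmatrix},\qquad
\frac{a^2}{1-a}=\frac{q_lT}{r},\qquad 0<a<1 .
\]
Two dimensionless numbers will matter: the along-track gain $a$, which does not depend on $v$, and $\beta=k\ell$.

\begin{lem}\label{lem:beta}
The map $v\mapsto\beta$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,3-\sqrt3)$.
\end{lem}

\begin{proof}
The closed loop of the heading and lateral coordinates has characteristic polynomial
\begin{equation}\label{eq:Pi}
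\Pi(\lambda)=\lambda^2-(2-b-\beta)\lambda+1-b .
\end{equation}
Its roots lie in the open unit disc, so $\beta=\Pi(1)>0$ and $\Pi(-1)>0$. From now on let $S>r$ denote the limiting lateral innovation variance, and let $d=2-2\cos\xi$. The spectral factorization identity of the steady-state Kalman filter \cite{AM} reads here
\begin{equation}\label{eq:spectral}
S\,|\Pi(e^{i\xi})|^2=\Phi(\xi):=q_\theta T\ell^2(1-d/6)+q_{tr}Td+rd^2 .
\end{equation}
At $\xi=0$ it gives $S\beta^2=q_\theta T\ell^2$. By Jensen's formula $\log|\Pi|$ has mean zero on the unit circle, whence
\[
\log\beta^{-2}=\frac1{2\pi}\int_0^{2\pi}\log\Bigl(1-\frac d6+\frac{q_{tr}Td+rd^2}{q_\theta T^3v^2}\Bigr)d\xi .
\]
As $v$ increases, this decreases continuously and strictly from $+\infty$ to $\log\frac{2+\sqrt3}6=\log(3-\sqrt3)^{-2}$.
\end{proof}

The coefficient of $e^{2i\xi}$ in \eqref{eq:spectral} gives $S(1-b)=r$. Since $\Pi(1)+\Pi(-1)=4-2b$, we also get the closed form
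\begin{equation}\label{eq:closed}
\sqrt S+\frac r{\sqrt S}=\frac{\sqrt{\Phi(0)}+\sqrt{\Phi(\pi)}}2,\qquad k=\sqrt{q_\theta T/S}.
\end{equation}

\subsection{False locks of the deterministic observer}

The offset ignored by the filter in the introductory example is in fact attracting.

\begin{thm}\label{thm:lock}
Let $\sigma=0$. For every tuning as in Section \ref{sec:eqs}, every $v>0$ and every integer $m\ne0$, there is a nonempty open set of initial estimates from which the heading error tends to zero and $Z_n$ converges to a point with imaginary part $2\pi m/k$.
\end{thm}

\begin{proof}
Use the coordinates $\hat\theta\in\RR/2\pi\mathbb Z$ and $z=e^{-i\hat\theta}Z=z'+iz''$. With the gain $L$, one step of the filter is
\[
s=kz'',\qquad \hat\theta_+=\hat\theta+s,\qquad
z_+=e^{-is}\bigl(z-J(s)(az'+ibz'')\bigr)+\ell\bigl(e^{-i\hat\theta_+}-1\bigr).
\]
Write $s=2\pi m+\varsigma$ and $e=(\hat\theta,\varsigma)^T$. As $e^{-is}J(s)=\varsigma/(2\pi m)+O(\varsigma^2)$, near $(e,z')=0$ we have
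\[
e_+=\begin{pmatrix}1&1\\-\beta&1-b-\beta-kz'\end{pmatrix}e+O(\|e\|^2),\qquad z'_+=z'+O(\|e\|).
\]
For $z'=0$ this matrix has the characteristic polynomial \eqref{eq:Pi}, so it is a contraction in a suitable norm. Hence there are $\lambda<1$ and a neighborhood $\mathcal O$ of $(e,z')=0$ in which the actual filter satisfies
\[
\|e_{n+1}\|\le\lambda\|e_n\|+C\|L_n-L\|,\qquad |z'_{n+1}-z'_n|\le C\bigl(\|e_n\|+\|L_n-L\|\bigr).
\]
The series $\sum\|L_n-L\|$ converges. For $n_1$ large and a small enough open neighborhood $\mathcal O'$ of the origin, a solution that is in $\mathcal O'$ at time $n_1$ therefore stays in $\mathcal O$. Along it $\sum\|e_n\|<\infty$ and $z_n'$ converges, which is the announced behavior.

It remains to see that $\mathcal O'$ can be reached at time $n_1$. Each step is a continuous self-map of $(\RR/2\pi\mathbb Z)\times\CC$. Multiplying $L_n$ and $\ell$ by a parameter in $[0,1]$ joins it to the identity, and this homotopy is proper by the lower bound in \eqref{eq:crude}. Each step thus has degree one and is surjective. The preimage of $\mathcal O'$ under the first $n_1$ steps is therefore open and nonempty.
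\end{proof}

\subsection{The escape velocity}

Let $f(s)=1-aJ(s)$. Its real part is positive, and its principal argument is an odd function of $s$ of size $O(1/|s|)$. Define
\begin{equation}\label{eq:cf}
B_m=\frac2{\pi m}\int_\RR\bigl[1-\cos(m\arg f(s))\bigr]ds,\qquad
\Lambda(a,\beta)=\cfrac{\beta^2}{B_1+\cfrac{\beta^2}{B_2+\cfrac{\beta^2}{B_3+\cdots}}}\ .
\end{equation}
Informally, $a/k$ is the distance the filter gains on the car at each fix, and $\Lambda/k$ is the distance it loses. The latter is at most $\ell$, because the corrections also deflect the error away from the direction of travel.

\begin{prop}\label{prop:cf}
For $a\in(0,1)$ and $\beta>0$ the continued fraction converges. There is a unique $\beta_c(a)\in[a,\infty)$ such that $\Lambda(a,\beta)-a$ has the sign of $\beta-\beta_c(a)$. Moreover $\beta_c(a)<1.3\,a$ for $a\le0.1$, $\beta_c(a)<1.03\,a$ for $a\le0.01$, and $\beta_c(a)/a\to1$ as $a\to0$.
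\end{prop}

The proof is in Appendix \ref{app:cf}. In view of Lemma \ref{lem:beta}, we define the \emph{escape velocity} $v_c$ as the speed at which $\beta=\beta_c(a)$, with $v_c=\infty$ if $\beta_c(a)\ge3-\sqrt3$. It depends only on $Q$, $r$ and $T$. We can now state the main result.

\begin{thm}\label{thm:main}
Consider the IEKF of Section \ref{sec:eqs} for a car driving straight at constant speed $v>0$. Let $\sigma>0$, $P_0\succeq0$ and the initial estimate be arbitrary.
\begin{enumerate}
\item If $v<v_c$, there is a constant $M$ such that almost surely $|Z_n|\le M$ for infinitely many $n$.
\item If $v>v_c$, then almost surely $|Z_n|\to\infty$ and $\log|Z_n|/\log n\to1$. Moreover, there are $C,\epsilon>0$ such that, for all $M\ge1$ and $Z_0\ne0$,
\begin{equation}\label{eq:never}
\PP\Bigl(\inf_{n\ge0}|Z_n|\le M\Bigr)\le C\,(M/|Z_0|)^\epsilon .
\end{equation}
\end{enumerate}
The speed $v_c$ is finite when $q_lT\le r/90$. For fixed $Q$ and $T$,
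\begin{equation}\label{eq:rule}
v_c\longrightarrow\frac1T\sqrt{\frac{q_l}{q_\theta}}\qquad\text{as }r\to\infty .
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:main}. It adds to $\log|Z|$ a trigonometric polynomial in $\arg Z$, built from \eqref{eq:cf}, so that the averaged drift has the sign of $\Lambda-a$ in every direction. Theorem \ref{thm:far} turns this into a supermartingale for the actual filter.

\begin{rem}
There is no conflict with \cite{BB}, whose theorem is local and noise-free. From an accurate initial estimate, divergence has to be triggered by a rare noise event, and the waiting time may be extremely long. The practically relevant statement is \eqref{eq:never}: above $v_c$, a sufficiently large error is unlikely \emph{ever} to be corrected.
\end{rem}

\section{A numerical example}\label{sec:num}

The car simulation of \cite{BB} uses $T=1$, $r=1$ and $Q=\mathrm{diag}((\pi/180)^2,10^{-4},10^{-4})$, in SI units. Hence $a\approx0.009950$, and Proposition \ref{prop:cf} gives $0.00995<\beta_c<0.01025$. Formula \eqref{eq:closed} yields the following values.
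\begin{center}
\begin{tabular}{c|ccc}
$v$ (m/s)&$0.60$&$0.65$&$\pi/4$\\\hline
$\sqrt S$&$1.0752$&$1.0784$&$1.0865$\\
$\beta$&$0.00974$&$0.01052$&$0.01262$
\end{tabular}
\end{center}
Therefore
\[
0.60\text{ m/s}<v_c<0.65\text{ m/s},
\]
while the limit \eqref{eq:rule} is $0.57$ m/s. The car of \cite{BB} drives around a circle at $\pi/4\approx0.79$ m/s. On a straight road, at this speed or any higher one, its IEKF diverges almost surely for every $\sigma>0$. By Proposition \ref{prop:ekf}, its EKF keeps a bounded mean square position error.

\section{Conclusion}

For the car with GPS, gains that do not depend on the estimate do not protect the IEKF against large position errors. The exponential update limits the speed of recovery, and on a straight line this results in false locks and in a sharp threshold for divergence. Replacing $J$ by $1$ in the update restores a bounded error and preserves both the autonomy of the error and its linearization. We leave open the case $v=v_c$, divergence from a set of positive measure when $\sigma=0$, and the corresponding questions for inertial navigation on $SE_2(3)$.

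\appendix

\section{Proof of Theorem \ref{thm:far}}\label{app:far}

\subsection{Proof rationale}

Write $e^{-i\vartheta_n}V_n=\nu_n'+i\nu_n''$. By isotropy, $\nu_n'$ and $\nu_n''$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\FF_n$. We have
\[
s_n=\bar s_n+k_n\nu_n'',\qquad \bar s_n:=k_n\im(e^{-i\vartheta_n}Z_n).
\]
Call the state at time $n$ \emph{regular} if $|\bar s_n|\ge|Z_n|^{3/4}$. From any large error, one step leads to a regular state with high probability. Two further steps make the heading almost uniform while barely moving the error, and the step after them can then be averaged. All estimates below are uniform in $n\ge n_0$, because $a_n,k_n,c_n,c_n',\Delta_n$ stay in compact sets on which $|a_n|<1$ and $k_n>0$.

\subsection{Preliminary lemmas}

\begin{lem}[small rotations are rare]\label{lem:rare}
Let $|Z_n|=D\ge2$ and $\lambda\ge1$. Then $\PP_n(|s_{n+1}|\le\lambda)$ and $\PP_n(|\bar s_{n+1}|\le\lambda)$ are at most $C\lambda/D$. Consequently
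\[
\EE_n(1+|s_{n+1}|)^{-1}\le C\,\frac{\log D}{D}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:chain}, both $s_{n+1}$ and $\bar s_{n+1}$ equal $k_{n+1}Dh(s_n)+O(1+|V_n|+|V_{n+1}|)$, where
\[
h(s)=\im\Bigl(ue^{-is}-a_nu\int_0^1e^{-ist}dt\Bigr),\qquad u=e^{-i(\vartheta_n+\delta_n)}Z_n/D .
\]
For $w\in\CC$ and $t\in[0,1]$, the vector formed by $\im(we^{-ist})$ and its $s$-derivative has norm at most $|w|$, with equality when $t=1$. Hence
\[
\sqrt{h^2+h'^2}\ge1-\bar a,\qquad |h'|\le2,\qquad|h''|\le2 .
\]
On any interval of length $(1-\bar a)/8$, one of $|h|$ and $|h'|$ thus stays above $(1-\bar a)/4$. It follows that, for every $\eta>0$, the set $\{|h|\le\eta\}$ meets any interval of length $k_n$ in a set of measure at most $C\eta$.

Condition on $\nu_n'$ and $V_{n+1}$. For $\nu_n''\in[j,j+1]$, either event in the statement forces $|h(s_n)|\le C(\lambda+|j|+|\nu_n'|+|V_{n+1}|)/D$. The density of $\nu_n''$ on this interval is at most $Ce^{-cj^2}$. Summing over $j\in\mathbb Z$ and averaging over $\nu_n'$ and $V_{n+1}$ gives the bound $C\lambda/D$. The last claim follows by a dyadic decomposition.
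\end{proof}

\begin{lem}[one step from a regular state]\label{lem:reg}
Suppose the state at time $n$ is regular, with $|Z_n|=D\to\infty$. There are $\FF_n$-measurable $X_n=Z_n+O(D^{1/4})$ and $y_n=O(D^{1/4})$ such that, whenever $V_n=O(D^{1/8})$,
\begin{equation}\label{eq:reg}
Z_{n+1}=Z_n+O(D^{1/4}),\qquad
\bar s_{n+1}=k_{n+1}|X_n|\sin\varphi_n+y_n+O(D^{-3/8}).
\end{equation}
Here $\varphi_n=\arg X_n-\vartheta_{n+1}$ is, given $\FF_n$, Gaussian with variance $k_n^2\sigma^2$ and mean
\[
\bar\varphi_n=\arg X_n-\delta_n-(\vartheta_n+\bar s_n).
\]
Moreover, for each integer $m\ne0$,
\begin{equation}\label{eq:equi}
\EE_ne^{im(\vartheta_{n+1}+\bar s_{n+1})}\to0,\qquad \EE_ne^{im\vartheta_{n+2}}\to0 .
\end{equation}
\end{lem}

\begin{proof}
We have $1/s_n-1/\bar s_n=O(D^{-11/8})$ and $J(s_n)V_n=O(D^{-5/8})$. In particular
\[
J(s_n)Z_n=\frac{Z_n}{i\bar s_n}\bigl(e^{i(\vartheta_{n+1}-\vartheta_n-\delta_n)}-1\bigr)+O(D^{-3/8}).
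\]
So \eqref{eq:chain} gives $Z_{n+1}=X_n+X_n'e^{i\vartheta_{n+1}}+O(D^{-3/8})$, where $X_n-Z_n$ and $X_n'$ are $\FF_n$-measurable and $O(D^{1/4})$. This proves \eqref{eq:reg} with $y_n=k_{n+1}\im X_n'$. The law of $\varphi_n$ is read off from \eqref{eq:chain}.

Let $R=k_{n+1}|X_n|$. Up to a factor of modulus one and an error $o(1)$, the first expectation in \eqref{eq:equi} is $\int_0^{2\pi}e^{imR\sin\varphi}e^{-im\varphi}w(\varphi)d\varphi$. Here $w$ is a wrapped Gaussian density, bounded in $C^1$. This integral is $O(R^{-1/2})$ by van der Corput's lemma. The second limit follows because $\vartheta_{n+2}-\vartheta_{n+1}-\bar s_{n+1}$ is independent of $\FF_{n+1}$.
\end{proof}

\begin{lem}[averaging]\label{lem:avg}
Let $G(s)=\re(gJ(s))+G_2(s)$ be a continuous real function, with $|g|\le C$ and $|G_2(s)|\le C/(1+s^2)$. Let $\varphi$ be Gaussian with mean $\bar\varphi$ and variance in a fixed compact subset of $(0,\infty)$. As $R\to\infty$ and $y/R\to0$,
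\[
R\,\EE\,G(R\sin\varphi+y)=\Theta(\bar\varphi)+o(1),
\]
uniformly in $G$ and in the law of $\varphi$. The function $\Theta$ is $2\pi$-periodic and depends only on $G$ and the variance. It belongs to a bounded equicontinuous family, and its mean is $\frac1\pi\pv G$.
\end{lem}

\begin{proof}
Let $\rho$ be the density of $\sin\varphi$. It is smooth in $u\in(-1,1)$ and in the parameters of the Gaussian, and $\rho(u)\le C/\sqrt{1-u^2}$. For $h=y/R\in[-\frac14,\frac14]$, define $w_h$ by
\[
\rho(u-h)=\rho(-h)\mathbf 1_{[-2,2]}(u)+u\,w_h(u).
\]
Then $w_h\in L^1(\RR)$ depends continuously on $h$, $\bar\varphi$ and the variance, so it ranges over a compact subset of $L^1$. The quantity to be computed is
\[
R\int G(Ru)\rho(u-h)\,du=\rho(-h)\int_{-2R}^{2R}G+\int Ru\,G(Ru)\,w_h(u)\,du .
\]
Now $sG(s)=\im(ge^{is})-\im g+sG_2(s)$. In the last integral, the contribution of the first of these three terms tends to zero by the Riemann--Lebesgue lemma. That of the third tends to zero by dominated convergence, since $|sG_2(s)|\le C|s|/(1+s^2)$. Both limits are uniform on compact subsets of $L^1$. We obtain
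\[
\Theta(\bar\varphi)=\rho(0)\pv G-\im(g)\int w_0 ,
\]
which is bounded and equicontinuous as claimed. Averaging over $\bar\varphi$ replaces $\rho$ by the even density $1/(\pi\sqrt{1-u^2})$, for which $\rho(0)=1/\pi$ and $w_0$ is odd.
\end{proof}

\subsection{Proof of the theorem}

The estimate $U_n\asymp(1+|Z_n|)^p$ follows from \eqref{eq:compare}, and \eqref{eq:driftbound} follows from \eqref{eq:far} and \eqref{eq:compare}. To prove \eqref{eq:far}, relabel the times $n,\dots,n+4$ as $0,\dots,4$ and let $D=|Z_0|$. We must show
\begin{equation}\label{eq:goal}
\EE_0\bigl[F(Z_4)-F(Z_3)-\LL_3F(Z_3)\bigr]=o(D^{p-1}).
\end{equation}
All quantities below are bounded by polynomials in $D$ and the $|V_j|$. The events $\{|V_j|>D^{1/8}\}$ thus contribute less than any power of $D$, and we remove or restore them freely. Outside these events, \eqref{eq:crude} gives $|Z_j|\asymp D$ for $j\le4$.

\emph{Step 1: expansion.} For large $|Z|$ let
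\[
G_Z(s)=|Z|^{-p}\bigl[F(f_3(s)Z)-F(Z)\bigr].
\]
This function depends on $Z$ only through $\arg Z$, and has the form required in Lemma \ref{lem:avg}. It is $O(1/(1+|s|))$, as are its derivatives in $s$ and in $\arg Z$. By \eqref{eq:chain} and Taylor's formula,
\begin{equation}\label{eq:taylor}
\begin{aligned}
F(Z_4)-F(Z_3)={}&|Z_3|^pG_{Z_3}(s_3)+dF_{Z_3}\bigl(\Delta_3+c_3e^{i\vartheta_3}+c_3'e^{i\vartheta_4}\bigr)\\
&+O\Bigl(\frac{D^{p-7/8}}{1+|s_3|}+D^{p-7/4}\Bigr).
\end{aligned}
\end{equation}
By Lemma \ref{lem:rare} at time $2$, the remainder has expectation $o(D^{p-1})$.

\emph{Step 2: reduction to regular states.} The same lemma shows that, given $\FF_2$, the integrand in \eqref{eq:goal} has mean absolute value $O(D^{p-1}\log D)$. The event that the state is not regular at time $1$ or at time $2$ belongs to $\FF_2$. Its probability is $O(D^{-1/4})$, again by Lemma \ref{lem:rare}, so it can be discarded.

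When both states are regular, Lemma \ref{lem:reg} shows that $Z_2$, $Z_3$ and $X_2$ all equal $Z_1+O(D^{1/4})$. We may then replace $Z_3$ by $Z_1$ in the two main terms of \eqref{eq:taylor} and in $\LL_3F(Z_3)$. The expected cost is $O(D^{p-7/4}\log D)$.

\emph{Step 3: the bounded terms.} Apply \eqref{eq:equi} at time $1$ to $e^{i\vartheta_3}$, and at time $2$ to $e^{i\vartheta_4}$. Since $dF_{Z_1}=O(D^{p-1})$ is $\FF_1$-measurable, the second main term contributes $dF_{Z_1}(\Delta_3)+o(D^{p-1})$, given a regular state at time $1$.

\emph{Step 4: the jump term.} By \eqref{eq:reg},
\[
s_3=R\sin\varphi_2+y+O(D^{-3/8}),\qquad R=k_3|X_2|,\qquad y=y_2+k_3\nu_3''=O(D^{1/4}).
\]
Dropping the error term changes $\EE_2G_{Z_1}(s_3)$ by $O(D^{-11/8}\log D)$. Given $\FF_2$, the variables $y$ and $\varphi_2$ are independent. Lemma \ref{lem:avg} therefore yields
\[
\EE_2G_{Z_1}(s_3)=\frac{\Theta(\bar\varphi_2)+o(1)}{k_3|Z_1|},\qquad
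\bar\varphi_2=\arg Z_1-\delta_2-(\vartheta_2+\bar s_2)+o(1)\pmod{2\pi},
\]
where the function $\Theta$ is $\FF_1$-measurable. A bounded equicontinuous family is uniformly approximated by its Fej\'er sums. So \eqref{eq:equi} at time $1$ gives
\[
\EE_1\Theta\bigl(\arg Z_1-\delta_2-\vartheta_2-\bar s_2\bigr)=\frac1\pi\pv G_{Z_1}+o(1).
\]
Restricting to regular states at time $2$ changes this by $o(1)$, as $\Theta$ is bounded.

The contributions of Steps 3 and 4 add up to $\LL_3F(Z_1)+o(D^{p-1})$, which proves \eqref{eq:goal}. \qed

\section{The continued fraction}\label{app:cf}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:B}
Let $a_*=-\log(1-a)$. Then $\pv\log|f|=-\pi a$, and
\begin{equation}\label{eq:B}
ma^2\bigl(1-m^2a_*^2/12\bigr)\le B_m\le ma_*^2 .
\end{equation}
All $B_m$ are positive, and $\sum B_m$ diverges both over odd and over even $m$.
\end{lem}

\begin{proof}
We have $\log f=-\sum_{j\ge1}a^jJ^j/j$, and in particular $|\arg f|\le a_*$. The function $J$ is entire, with $|J(s)|\le2/|s|$ in the upper half-plane. Hence $\int_\RR J^j=0$ for $j\ge2$. This gives $\pv\log f=-\pi a$ and $\int(\log f)^2=0$.

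Also, $-\log f$ is the Fourier transform of $w=\sum_ja^j\mathbf 1_{[0,1]}^{*j}/j$, and $a\le\|w\|_2\le a_*$. By Plancherel's formula,
\[
\int(\arg f)^2=\frac12\int|\log f|^2=\pi\|w\|_2^2 .
\]
Now \eqref{eq:B} follows from $\frac{x^2}2(1-\frac{x^2}{12})\le1-\cos x\le\frac{x^2}2$.

Finally, take a compact interval $I$ on which $(\arg f)'\ne0$. The integral of $1-\cos(m\arg f)$ over $I$ is positive and tends to $|I|$. Thus $B_m\ge c/m$.
\end{proof}

The Seidel--Stern theorem \cite{JT} states that a continued fraction with unit numerators and positive denominators converges if the sum of the denominators diverges. Applied with denominators $B_m/\beta$, it shows that \eqref{eq:cf} converges.

For odd $N$, let $\mu_0,\dots,\mu_{N+1}$ solve
\begin{equation}\label{eq:mu}
\mu_0=1,\qquad\mu_{N+1}=0,\qquad\beta(\mu_{m-1}-\mu_{m+1})=B_m\mu_m\quad(1\le m\le N).
\end{equation}
Solving backwards and normalizing shows that the solution exists, that $\mu_0,\dots,\mu_N>0$, and that $\beta\mu_1$ is the $N$th convergent $\Lambda_N$ of \eqref{eq:cf}. We also have $\mu_1\ge\mu_3\ge\dots\ge\mu_N$, and summing \eqref{eq:mu} over odd $m$ gives
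\[
\beta\ge\mu_N\sum_{m\le N,\ m\text{ odd}}B_m .
\]
Hence the last coefficient $\mu_N$ tends to zero as $N\to\infty$.

Let $\LL$ be the operator \eqref{eq:L} with the limiting parameters $\ell,k,f$.

\begin{lem}\label{lem:poisson}
For $Z=|Z|e^{i\alpha}$ let
\[
u_N(Z)=\log|Z|+\phi_N(\alpha),\qquad
\phi_N(\alpha)=2\sum_{m=1}^N(-1)^{m+1}\mu_m\frac{\cos m\alpha}m .
\]
Then $k|Z|\,\LL u_N(Z)=\Lambda_N-a-\beta\mu_N\cos(N+1)\alpha$, which tends uniformly to $\Lambda-a$. Moreover $\Lambda\le\beta$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:B}, $k|Z|\LL u_N=\beta\cos\alpha-a+\mathcal G\phi_N(\alpha)$, where
\[
\mathcal G\phi(\alpha)=-\beta\sin\alpha\,\phi'(\alpha)+\frac1\pi\pv\bigl[\phi(\alpha+\arg f(s))-\phi(\alpha)\bigr]ds .
\]
Since $\arg f$ is odd,
\[
\mathcal G\Bigl(\frac2m\cos m\alpha\Bigr)=\beta\cos(m-1)\alpha-\beta\cos(m+1)\alpha-B_m\cos m\alpha .
\]
By \eqref{eq:mu}, the harmonics $1,\dots,N$ cancel in $\beta\cos\alpha+\mathcal G\phi_N$. What remains is $\beta\mu_1-\beta\mu_N\cos(N+1)\alpha$. At a maximum of $\phi_N$ we have $\mathcal G\phi_N\le0$, so $\Lambda_N\le\beta+\beta\mu_N$. Let $N\to\infty$.
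\end{proof}

The next inequality is Thomson's principle \cite{DS} for a ladder of resistors.

\begin{lem}\label{lem:thomson}
For every finitely supported real sequence $g_1=1,g_3,g_5,\dots$,
\[
\frac1\Lambda\le\frac1{\beta^2}\sum_{m\text{ odd}}B_mg_m^2+\sum_{m\ge2\text{ even}}\frac{(g_{m-1}-g_{m+1})^2}{B_m}.
\]
\end{lem}

\begin{proof}
For $N$ large, summation by parts in \eqref{eq:mu} gives $\sum_{m=1}^NB_m\mu_m^2=\Lambda_N$ and
\[
1=\frac1\beta\sum_{m\text{ odd}}B_m\mu_mg_m+\sum_{m\ge2\text{ even}}\mu_m(g_{m-1}-g_{m+1}).
\]
Apply the Cauchy--Schwarz inequality and let $N\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cf}}

Let $\Lambda^{(m)}$ be the fraction \eqref{eq:cf} started at $B_m$. Then
\[
\frac1{\Lambda^{(m)}}=\frac{B_m}{\beta^2}+\frac1{B_{m+1}+\Lambda^{(m+2)}},
\]
and the same relation holds for the convergents. By induction on the convergents, every $\Lambda^{(m)}$ is nondecreasing in $\beta$. The displayed relation then shows that $\Lambda$ is strictly increasing. Since $\Lambda/\beta^2=1/(B_1+\Lambda^{(2)})$ is nonincreasing, $\Lambda$ is also continuous.

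In Lemma \ref{lem:thomson}, take $g_{m-1}-g_{m+1}$ proportional to $B_m$ for even $m\le M$, and zero beyond. This gives $\lim_{\beta\to\infty}\Lambda\ge\sum_{m\le M,\ m\text{ even}}B_m$ for every $M$, so $\Lambda\to\infty$. Together with $\Lambda\le\beta$, this proves that $\beta_c$ exists, is unique, and is at least $a$.

For the upper bounds, fix $\tau>0$ and take
\[
g_{2j+1}=\psi(\xi_j),\qquad \xi_j=aj(j+1),\qquad\psi(\xi)=\frac{\sinh\max(\tau-\xi,0)}{\sinh\tau}.
\]
The intervals of length $a(2j+1)$ centered at $\xi_j$ tile $[-a/2,\infty)$, and $\psi^2$ is convex. Hence $a\sum_j(2j+1)\psi(\xi_j)^2\le\int_{-a/2}^\tau\psi^2$. For $m=2j+2$, the Cauchy--Schwarz inequality gives $(g_{m-1}-g_{m+1})^2\le am\int_{\xi_j}^{\xi_{j+1}}\psi'^2$, and this vanishes unless $m\le2+2\sqrt{\tau/a}$. Lemma \ref{lem:thomson} and \eqref{eq:B} now yield
\begin{equation}\label{eq:bound}
\frac a\Lambda\le\frac{a_*^2}{\beta^2}\int_{-a/2}^\tau\psi^2+\frac1{1-\eta}\int_0^\tau\psi'^2,
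\qquad\eta=\frac{a_*^2}3\bigl(1+\sqrt{\tau/a}\bigr)^2,
\end{equation}
provided $\eta<1$.

Let $\beta=\gamma a$ with $\gamma>1$ fixed. As $a\to0$ and then $\tau\to\infty$, the right-hand side of \eqref{eq:bound} tends to $(\gamma^{-2}+1)/2<1$. Thus $\beta_c(a)<\gamma a$ for small $a$.

For $\tau=3$ and $a\le0.1$, the two integrals are less than $0.488+0.56a$ and $0.518$ respectively. If $a\le0.1$, then $a_*^2\le1.111a^2$ and $\eta\le0.156$, so $\gamma=1.3$ gives $a/\Lambda<0.98$. If $a\le0.01$, then $a_*^2\le1.011a^2$ and $\eta\le0.012$, so $\gamma=1.03$ gives $a/\Lambda<0.996$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{A supermartingale}

Let $v\ne v_c$. By Lemma \ref{lem:beta} and Proposition \ref{prop:cf}, $\Lambda-a$ has the sign of $v-v_c$. By Lemma \ref{lem:poisson}, we can fix $N$ so that $k|Z|\LL u_N$ has this sign in every direction. Let $F$ be a test function of degree $p$ that equals $e^{pu_N}$ for $|Z|\ge1$. Since $|u_N(f(s)Z)-u_N(Z)|\le C/(1+|s|)$ is square integrable,
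\[
k|Z|\,\LL F=F\cdot\bigl(p\,k|Z|\LL u_N+O(p^2)\bigr)\qquad\text{for }|Z|\ge1/(1-\bar a).
\]
Hence $\LL F\le-c|Z|^{p-1}$ in this region, for every sufficiently small $p\neq0$ with the sign of $v_c-v$.

As $a_n\to a$ and $k_n\to k$, the difference $|Z|^{1-p}(\LL_nF-\LL F)$ tends to zero uniformly in this region. Indeed, the term of the integrand that is linear in $J$ is integrated explicitly, and dominated convergence applies to the remainder. By Theorem \ref{thm:far} and \eqref{eq:crude}, there are thus $n_1$ and $M_0$, depending on $p$, such that
\begin{equation}\label{eq:super}
\EE_nU_{n+1}\le U_n-c|Z_n|^{p-1}\qquad\text{if }n\ge n_1\text{ and }|Z_n|>M_0 .
\end{equation}
Fix $m\ge n_1$, and stop $(U_n)_{n\ge m}$ when $|Z_n|\le M_0$. This gives a nonnegative supermartingale. Therefore, almost surely on the event that $|Z_n|>M_0$ for all $n\ge m$,
\begin{equation}\label{eq:two}
\sup_n U_n<\infty\qquad\text{and}\qquad\sum_{n\ge m}|Z_n|^{p-1}<\infty .
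\end{equation}

\subsection{Below the escape velocity}

Here $0<p<1$. The first property in \eqref{eq:two} says that $Z_n$ is bounded, and the second implies $|Z_n|\to\infty$. The event in question thus has probability zero for every $m$, which proves the first assertion.

\subsection{Above the escape velocity}

Here $p=-\epsilon<0$, and $\epsilon$ can be taken arbitrarily small. For a finite stopping time $\tau\ge n_1$ and $M\ge M_0$, the maximal inequality applied to \eqref{eq:super} gives
\begin{equation}\label{eq:return}
\PP\Bigl(\inf_{n\ge\tau}|Z_n|\le M\ \Big|\ \FF_\tau\Bigr)\le C\Bigl(\frac M{1+|Z_\tau|}\Bigr)^\epsilon .
\end{equation}
Take $\tau=n_1$, and use \eqref{eq:compare} and Markov's inequality for the times $n\le n_1$. After enlarging $C$ to cover $1\le M\le M_0$, this proves \eqref{eq:never}.

\emph{Divergence.} Fix $M$, and suppose that $|Z_n|\le M$ with $n$ large. The events $\{|s_n|\le1\}$ and $\{\nu_n'\ge M'\}$ are independent given $\FF_n$, and their probabilities are bounded below in terms of $M$ and $M'$. On their intersection $|a_nJ(s_n)V_n|\ge cM'$, so \eqref{eq:chain} gives $|Z_{n+1}|>M$ if $M'$ is large enough. Hence $Z_n$ is almost surely unbounded.

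The first time $\tau_j\ge n_1$ at which $|Z_n|\ge2^j$ is therefore finite. Fix $\eta\in(0,1)$. By \eqref{eq:return} and the Borel--Cantelli lemma, almost surely, for all large $j$,
\begin{equation}\label{eq:stay}
|Z_n|>2^{j(1-\eta)}\qquad\text{for all }n\ge\tau_j .
\end{equation}
In particular $|Z_n|\to\infty$.

\emph{Growth rate.} Let $Z_n^*=\max_{n_1\le m\le n}|Z_m|$. Since $|Z_n|\to\infty$, \eqref{eq:two} shows that a tail of $\sum|Z_n|^{-1-\epsilon}$ converges almost surely. So $n(Z_n^*)^{-1-\epsilon}$ is bounded for large $n$. With \eqref{eq:stay}, this gives
\[
\liminf\frac{\log|Z_n|}{\log n}\ge\frac{1-\eta}{1+\epsilon},
\]
where $\eta$ and $\epsilon$ are arbitrarily small.

For the upper bound, take instead a test function of degree $1$. By \eqref{eq:driftbound}, $U_m+C(n-m)$ is a nonnegative supermartingale for $n_1\le m\le n$. Therefore $\PP(Z_n^*\ge\lambda)\le C(1+|Z_0|+n)/\lambda$. The Borel--Cantelli lemma with $n=2^j$ and $\lambda=2^{j(1+\eta)}$ gives $\limsup\log|Z_n|/\log n\le1$.

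\subsection{The value of the escape velocity}

If $q_lT\le r/90$, then $a\le0.1$. Thus $\beta_c(a)<0.13<3-\sqrt3$, and $v_c$ is finite.

Finally, fix $Q$, $T$ and $v$, and let $r\to\infty$. Then $a\sim\sqrt{q_lT/r}$, and \eqref{eq:closed} gives $S\sim r$. Hence $\beta/a\to vT\sqrt{q_\theta/q_l}$. Since $\beta_c(a)/a\to1$, we have $v>v_c$ for large $r$ if this limit exceeds $1$, and $v<v_c$ for large $r$ if it is below $1$. This proves \eqref{eq:rule}. \qed

\end{document}
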